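\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Var}{Var}

\title{Dimension-free noise stability of equilibrium evaluation\\ in smoothed preference games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
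Game-theoretic agent evaluation reports the Nash equilibrium of an estimated preference game and reads its support as the set of winners. This equilibrium is discontinuous in the payoffs, and known stability bounds either regularize the game or deteriorate with the number of agents $K$. We show that both can be avoided once the payoffs have an independent Gaussian component. Let the true game be an \emph{arbitrary} skew-symmetric matrix plus i.i.d.\ Gaussian entries of scale $\tau$, observed with i.i.d.\ Gaussian noise of scale $\sigma$. We prove that the expected cosine distance between the true and the estimated unregularized equilibrium is at most $C\sigma/\tau$, where $C$ is an absolute constant. No estimator improves this order uniformly over games, and the analogous statement for the Borda winner is false. As consequences, the equilibrium is approximated in mean square by polynomials whose degree does not depend on $K$, and, under a known Gaussian-process prior truncated to valid payoffs, contextual equilibria can be learned from selectively logged votes without regularization. For purely Gaussian games with $K\to\infty$, we also compute the $F_1$ score of the estimated winner set exactly. Its error is of order $(\sigma/\tau)^{2/3}$ for small noise, and no estimator has a better exponent.
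\end{abstract}

\section{Introduction}

Collective preferences over agents are often intransitive. A natural response is to evaluate agents by the Nash equilibrium of the preference game, known as the maximal lottery or von Neumann winner~\citep{Fishburn,Dudik,Lanctot,Khalaf}. \citet{Ma} recently extended this approach to context-dependent evaluation from offline logs, with the support of the equilibrium serving as the context-specific set of winners. Since payoffs are always estimated, such an evaluation is informative only if the equilibrium survives estimation noise.

In the worst case it does not, because an arbitrarily small change can reverse a near tie. \citet{Ma} therefore add a $\kappa$-strongly convex regularizer. Their stability bound scales with $1/\kappa$, and their learning bound with $K^2/\kappa$ for $K$ agents. Yet their simulations use $\kappa=10^{-3}$ and barely change when the regularizer is removed. Here, we study \textbf{how stable the unregularized equilibrium is when there are many agents}.

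We answer this question in the smoothed model of \citet{ST}. The true payoff matrix is $A=M+\tau W$, where $M$ is an arbitrary skew-symmetric matrix and $W$ has independent standard Gaussian entries above the diagonal. The estimate is $\widehat A=A+\sigma Z$, where $Z$ is an independent copy of $W$. Our main result is that the two equilibria satisfy
\[
\E\Big[1-\cos\angle\big(\pi^\star(\widehat A),\pi^\star(A)\big)\Big]\le C\,\frac{\sigma}{\tau}
\]
for an absolute constant $C$. The bound involves no regularizer, no margin condition, no norm of $M$, and no dependence on $K$, not even a logarithmic one. This is unexpected, because the simpler rule that selects the agent with the best average payoff has no such bound.

Our main \textbf{contributions} are: \textbf{(i)}~We prove the above bound and show that its order is optimal among all estimators (Theorem~\ref{thm:main}, Proposition~\ref{prop:lower}). \textbf{(ii)}~We deduce polynomial approximations of the equilibrium with degree independent of $K$, and a Bayesian guarantee for learning contextual equilibria from selectively logged votes (Corollary~\ref{cor:poly}, Theorem~\ref{thm:context}). \textbf{(iii)}~For $M=0$ and $K\to\infty$, we determine the exact $F_1$ score of the estimated winner set and prove that its error obeys a cube-root law in the noise variance (Theorem~\ref{thm:cube}).

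\section{Related work}

\textbf{Agent evaluation:} Maximal lotteries have been used for global~\citep{Lanctot,Khalaf} and contextual~\citep{Ma} evaluation. \citet{Hirota} shows that unregularized equilibria and the resulting ratings cannot be estimated uniformly over all games, already for three agents. Some departure from the worst case is thus necessary.

\textbf{Stability of equilibria:} Strong convexity gives Lipschitz stability with constant $1/\kappa$~\citep{Dontchev,Ma}. For unregularized games, the closest work is that of \citet{AS}. They prove that, in Gaussian-smoothed zero-sum games, the distance to the equilibrium is with high probability at most the duality gap times a polynomial in the dimensions and $1/\tau$. Their games need not be symmetric, and for such games a dimension-free bound is impossible (Section~\ref{sec:naive}). Table~\ref{tab:related} compares the settings. To the best of our knowledge, no earlier stability bound for unregularized equilibria of smoothed games is free of $K$.

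\begin{table}[h]
\centering\small
\caption{Stability guarantees for equilibria. The error measures differ across rows.}
\label{tab:related}
\begin{tabular}{@{}llll@{}}
\toprule
 & \textbf{Games} & \textbf{Perturbation} & \textbf{Amplification}\\
\midrule
\citet{Ma} & symmetric, regularized & arbitrary & $1/\kappa$\\
\citet{AS} & general zero-sum, smoothed & arbitrary & $\mathrm{poly}(K,1/\tau)$\\
\textbf{This paper} & symmetric, smoothed & Gaussian & $C/\tau$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Noise stability:} Weighted majority rules are noise stable uniformly in the number of voters~\citep{BKS}, with a sharp square-root bound due to \citet{Peres}. Theorem~\ref{thm:main} has the same form, but its uniformity is in the number of alternatives. The step from noise stability to low-degree approximation follows \citet{KOS}.

\textbf{Random games:} The equilibrium of a \emph{single} random game has been studied with replica methods~\citep{BergEngel} and rigorously~\citep{Brandl,Zhou}. Theorem~\ref{thm:cube} concerns two correlated games. Its proof uses the support distribution of \citet{Brandl} and the message passing theorem of \citet{GHN}, who apply it to ecological equilibria.

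\emph{\textbf{Why is a dimension-free bound difficult?}} The noise $\sigma Z$ has operator norm of order $\sigma\sqrt K$, and the equilibrium jumps between exponentially many possible supports. When $K$ is large, the support changes under noise of any fixed size (Theorem~\ref{thm:cube}). Hence, arguments that keep the support fixed and bound a condition number cannot succeed.

\section{Preliminaries}

\textbf{Preference game:} A game is a skew-symmetric matrix $B\in\R^{K\times K}$, which we identify with its entries above the diagonal. An equilibrium is a probability vector $\pi^\star$ with $B\pi^\star\le0$. It always exists and is unique for almost every $B$ (Appendix~\ref{app:tilt}). We write
\[
u(B)=\pi^\star(B)/\|\pi^\star(B)\|,\qquad S(B)=\supp\pi^\star(B),
\]
for the normalized equilibrium and the winner set.

\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, and it is the Frobenius norm for Jacobians. We write $\|X\|_{L^q}=(\E|X|^q)^{1/q}$ and $\E[X;\mathcal E]=\E[X\1_{\mathcal E}]$. A \emph{standard Gaussian game} has i.i.d.\ $N(0,1)$ entries above the diagonal, and its law is invariant under orthogonal changes of basis. The letters $W,Z$ denote such games, $g,G$ denote standard Gaussian vectors, and $\xi$ is a standard Gaussian scalar. They are independent unless we relate them explicitly. The letter $C$ denotes absolute constants that may change from line to line.

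\section{Equilibrium evaluation from noisy payoffs}

\textbf{Setting:} We first fix a context and suppress it from the notation.

\begin{definition}[Smoothed evaluation model]\label{def:model}
For a game $M$ and $\tau,\sigma>0$, the true payoff matrix is $A=M+\tau W$, and its estimate is $\widehat A=A+\sigma Z$.
\end{definition}

The matrix $M$ may contain scores, cycles, clones, or exact ties. The term $\tau W$ represents pair-specific effects. The term $\sigma Z$ idealizes an unbiased, approximately normal payoff estimator, so $n$ votes per pair correspond to $\sigma\asymp n^{-1/2}$. We treat actual votes in Theorem~\ref{thm:context}.

\textbf{Target:} We measure the error by $\|u(\widehat A)-u(A)\|^2\in[0,2]$, which is twice the cosine distance between the two equilibria. This loss controls missed and spurious winners, weighted by their squared normalized mass:
\[
\sum_{j\notin S(\widehat A)}u_j(A)^2+\sum_{j\notin S(A)}u_j(\widehat A)^2\le\|u(\widehat A)-u(A)\|^2 .
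\]
We study the unweighted winner set in Section~\ref{sec:winners}.

\section{Dimension-free stability}

\textbf{Overview:} We compare both equilibria with the solution of a game that has been tilted by a small linear term. In Stage~1, we show that Gaussian payoff noise can be replaced by Gaussian noise in the tilt, at the cost of a factor of two. In Stage~2, we construct a tilt that is strong enough to absorb the estimation noise but moves the equilibrium only slightly. The tilt is used only in the analysis.

\subsection{Why continuity on average is not enough}\label{sec:naive}

For fixed $K$, any rule that is continuous almost everywhere becomes stable as $\sigma/\tau\to0$. This need not be uniform in $K$. Consider the Borda winner, which is the agent with the largest row sum. With complete and equally weighted comparisons, it is also the top agent of a Bradley--Terry fit~\citep{Ma}.

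\begin{proposition}[Score-based winners are noise sensitive]\label{prop:borda}
Let $M=0$ and fix $\sigma/\tau>0$. As $K\to\infty$, the probability that $A$ and $\widehat A$ have the same Borda winner tends to zero.
\end{proposition}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The proof shows that the position of the largest of $K$ independent Gaussians is noise sensitive. This position is also the optimal strategy of a $K\times1$ zero-sum game. Thus, our main theorem has no analogue for general zero-sum games.

\subsection{Stage 1: Replacing payoff noise by a random tilt}

Let $\mathcal C=\{x\in\R^K:x\ge0,\ \|x\|\le1\}$.

\begin{definition}[Tilted equilibrium]
For a game $B$ and a tilt $h\in\R^K$, a pair $(v,\chi)\in\mathcal C\times[0,\infty)$ is a \emph{solution} if
\begin{equation}\label{eq:kkt}
s:=\chi v-Bv-h\ge0,\qquad \ip sv=0,\qquad \chi(1-\|v\|)=0 .
\end{equation}
\end{definition}

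These are the optimality conditions of the variational inequality $\ip{Bv+h}{x-v}\le0$ for all $x\in\mathcal C$, so a solution exists~\citep{FP}. Every solution satisfies $\chi=\ip hv$, and $(u(B),0)$ is a solution for $h=0$. The multiplier $\chi$ acts like the strength of a quadratic regularizer.

\begin{lemma}[Properties of tilted equilibria]\label{lem:tilt}
Fix a game $B$.
\begin{enumerate}
\item[(a)] Solutions $(v,\chi)$ and $(v',\chi')$ for tilts $h$ and $h'$ satisfy
\begin{equation}\label{eq:mono}
\tfrac12(\chi+\chi')\|v-v'\|^2\le(\chi+\chi')(1-\ip v{v'})\le\ip{h-h'}{v-v'} .
\end{equation}
In particular, $(\chi+\chi')\|v-v'\|\le2\|h-h'\|$ and $\ip h{u(B)}\le\chi\ip v{u(B)}\le\chi$.
\item[(b)] The multiplier $\chi=\chi_B(h)$ is unique and continuous in $h$. The vector $v$ is unique whenever $\chi>0$, and it is unique for almost every $h$. We fix a Borel selection $v_B(h)$.
\item[(c)] For $r\in(0,1]$ and almost every $h$, we have $\|v_B(rh)-v_B(h)\|^2\le2(1-r)$.
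\item[(d)] For almost every $h$ with $\chi_B(h)>0$, the map $v_B$ is differentiable at $h$, and $Q_B(h;z):=z^\top\nabla v_B(h)z\ge0$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Comparison]\label{lem:compare}
Let $A=M+\tau W$, and let $z$ be a random vector that has a density and is independent of $(W,g)$. Put $h=z+\tau g$. For every Borel function $\psi\ge0$ and $j\in\{0,1\}$,
\begin{multline*}
\E\big[\psi(z,v_A(z))\,Q_A(z;z)^j;\ \chi_A(z)>0\big]\\
\le2\,\E\big[\psi(z,v_M(h))\,Q_M(h;z)^j;\ \chi_M(h)>\ip z{v_M(h)}>0\big].
\end{multline*}
\end{lemma}
\begin{proof} We prove the two lemmas in Appendices~\ref{app:tilt} and~\ref{app:compare}. \end{proof}

We regard Lemma~\ref{lem:compare} as a tool rather than a contribution. It is a Kac--Rice computation in the spirit of \citet{Nicolaescu}, and it combines a change of variables by support, as in \citet{AS}, with the Pfaffian expansion behind the estimator of \citet{GG}. The case $j=1$ compares the \emph{speeds} at which solutions move. Hence, the factor two will multiply a small increment.

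\subsection{Stage 2: Choosing the tilt}

The typical size $\Lambda$ of $\chi_M(G)$ can grow with $K$; it is of order $\sqrt K$ for $M=0$. Stage~1 with a centered tilt would lose this factor. Our key observation is that a large $\Lambda$ also helps. By Eq.~\eqref{eq:mono}, it makes $v_M$ nearly $1/\Lambda$-Lipschitz, so that linear functions of $v_M(G)$ concentrate. Moreover, $v_M$ is \emph{nonnegative}, which forces its mean to have a norm bounded away from zero. The direction $p$ of this mean serves as an anchor.

\begin{lemma}[Anchor]\label{lem:anchor}
Let $c_0=e^{-10}/\sqrt2$. For every game $M$ and $\delta\in(0,1/2]$, there are $\Lambda\ge1$, $p\in\mathcal C$, $b\in[c_0,1]$, and a random variable $D=D(G)\ge0$ with $\|D\|_{L^4}\le28$ such that, for $\mu=\delta\Lambda p$,
\begin{equation}\label{eq:anchor}
\E\,\chi_M(G+\mu)^2\le2\Lambda^2,\qquad
\big|\ip p{v_M(G+\nu)}-b\big|\le8\delta+\frac D\Lambda\quad\text{for }\nu\in\{0,\mu\}.
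\end{equation}
\end{lemma}

Centering the tilt at $\mu$ cancels the factor $\Lambda$.

\begin{lemma}[The anchored tilt has small bias]\label{lem:bias}
Let $\delta\le\delta_0:=c_0/20$, and let $\mu$ be as in Lemma~\ref{lem:anchor}. For $\varepsilon\in[\delta,\sqrt2\,\delta]$, let $B=M+\sqrt{1-\varepsilon^2}\,W$, and let $y\sim N(\mu,\varepsilon^2I)$ be independent of $B$. Then
\[
\E\big[\|v_B(y)-u(B)\|^2;\ \chi_B(y)\ge\delta\big]\le C\delta .
\]
\end{lemma}
\begin{proof} We prove the two lemmas in Appendices~\ref{app:anchor} and~\ref{app:bias}. \end{proof}

\subsection{Theoretical guarantees}

\begin{theorem}[Dimension-free noise stability]\label{thm:main}
There is an absolute constant $C$ such that, in the model of Definition~\ref{def:model}, for every $K$, every game $M$, and all $\tau,\sigma>0$,
\[
\E\,\|u(\widehat A)-u(A)\|^2\le C\,\frac\sigma\tau .
\]
\end{theorem}

\begin{proposition}[Optimality]\label{prop:lower}
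In the same model, for every $K\ge2$ and all $\tau,\sigma>0$,
\[
\sup_M\ \inf_{\widehat u}\ \E\,\|\widehat u(\widehat A)-u(A)\|^2\ge\frac1\pi\min\Big\{1,\frac\sigma\tau\Big\},
\]
where the estimator $\widehat u$ may depend on $M$, $\tau$, and $\sigma$.
\end{proposition}
\begin{proof} See Appendices~\ref{app:main} and~\ref{app:lower}. \end{proof}

Thus, solving the estimated game without regularization attains the optimal worst-case order over $M$, although it uses no knowledge of $M$, $\tau$, or $\sigma$.

\textbf{Amortization:} \citet{Ma} replace repeated equilibrium computation by a learned smooth predictor. The next result shows that the degree and the average squared gradient needed by such a predictor do not grow with $K$.

\begin{corollary}[Low-degree approximation]\label{cor:poly}
Let $A=M+\tau W$. For every integer $d\ge1$, there is an $\R^K$-valued polynomial $P$ of degree at most $d$ in the payoff entries, depending on $M$ and $\tau$, such that
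\[
\E\|u(A)-P(A)\|^2\le C/\sqrt d,\qquad \tau^2\,\E\|\nabla P(A)\|^2\le C\sqrt d .
\]
\end{corollary}

\textbf{Contexts and selective feedback:} The gradient bound lets us dispense with Gaussian estimation noise.

\begin{assumption}[Contextual model]\label{ass:context}
(i)~The context set $\mathcal X$ is finite. (ii)~The prior is obtained from independent Gaussian processes $(A_{jk}(x))_{x\in\mathcal X}$, $j<k$, by conditioning on the event that all entries lie in $[-1,1]$. This event has probability $\beta>0$. The processes have arbitrary means and correlations, and they have variance $\tau^2$ at every context. (iii)~The logged contexts $x_i$ and pairs $j_i<k_i$ are arbitrary but fixed. Given $A$, the votes $Y_i\in\{-1,1\}$ are independent with means $A_{j_ik_i}(x_i)$.
\end{assumption}

For a pair $j<k$, let $\Sigma_{jk}$ be the covariance matrix of its unconditioned process at the contexts where the pair was logged, with repetitions. Let $c_{jk}(x)$ be the vector of covariances between these values and the value at $x$. We define
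\[
\sigma(x)^2=\max_{j<k}\ \big\{\tau^2-c_{jk}(x)^\top(\Sigma_{jk}+4I)^{-1}c_{jk}(x)\big\}.
\]
This is the largest Gaussian-process regression variance of a \emph{single} payoff entry.

\begin{theorem}[Learning contextual equilibria]\label{thm:context}
Under Assumption~\ref{ass:context}, let $\widetilde A$ be a draw from the posterior given the votes. For every $x\in\mathcal X$,
\[
\E\,\|u(\widetilde A(x))-u(A(x))\|^2\le\frac C\beta\cdot\frac{\sigma(x)}\tau ,
\]
where the expectation includes the prior.
\end{theorem}
\begin{proof} We prove Corollary~\ref{cor:poly} and Theorem~\ref{thm:context} in Appendix~\ref{app:context}. \end{proof}

\begin{remark}
The context $x$ need not appear in the log, and no propensities are estimated. If every pair has $n$ votes at $x$, then $\sigma(x)\le2/\sqrt n$. The factor $1/\beta$ arises because payoffs must be bounded, and it can depend on $K$. A union bound gives $\beta\ge1/2$ when the prior means lie in $[-1/2,1/2]$ and $\tau^{-2}\ge8\log(2K^2|\mathcal X|)$.
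\end{remark}

\section{Recovering the set of winners}\label{sec:winners}

\citet{Ma} assess winner sets by $F_1(S,S')=2|S\cap S'|/(|S|+|S'|)$. We compute this score in large games with $M=0$. For $\rho\in(0,1)$, let $\theta(\rho)\in(0,\pi/2)$ be the unique solution of
\begin{equation}\label{eq:theta}
\tan\theta-\theta=\pi\,(1/\rho-1).
\end{equation}

\begin{theorem}[Cube-root law]\label{thm:cube}
Let $M=0$ in Definition~\ref{def:model}, fix $\sigma/\tau>0$, and put $\rho=\tau/\sqrt{\tau^2+\sigma^2}$. As $K\to\infty$:
\begin{enumerate}
\item[(i)] $1-F_1(S(\widehat A),S(A))\to\theta(\rho)/\pi$ in probability.
\item[(ii)] Every sequence of estimators $\widehat S(\widehat A)$ satisfies $\liminf\E[1-F_1(\widehat S,S(A))]\ge\theta(\rho^2)/(4\pi)$.
\end{enumerate}
As $\sigma/\tau\to0$, we have $\theta(\rho)\sim(3\pi/2)^{1/3}(\sigma/\tau)^{2/3}$ and $\theta(\rho^2)\sim(3\pi)^{1/3}(\sigma/\tau)^{2/3}$.
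\end{theorem}
\begin{proof} See Appendix~\ref{app:cube}. \end{proof}

\textbf{Insights.} For $\sigma\asymp n^{-1/2}$, the limiting error decays as $n^{-1/3}$, although every payoff is learned at rate $n^{-1/2}$. Halving the error thus takes about eight times as much data, and regularization cannot change this exponent. At $\sigma/\tau=0.1$, about $3\%$ of the pairwise majorities are reversed, but the $F_1$ score falls by about $11\%$.

\textbf{Conclusion.} The unregularized equilibrium of every Gaussian-smoothed preference game is noise stable at the optimal order, uniformly in the number of agents. The guarantee holds on average over the smoothing and is stated in cosine distance; we make no claim about total variation. Our constant is large, and we have not optimized it. The best constant and the behavior of unweighted winner sets for general $M$ remain open.

\appendix
\section{Proofs}

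We use two standard Gaussian inequalities. First, if $f$ is $L$-Lipschitz, then $\Pb(|f(G)-\E f(G)|>Lt)\le2e^{-t^2/2}$~\citep{BLM}, and hence
\begin{equation}\label{eq:conc}
\|f(G)-\E f(G)\|_{L^4}\le2L .
\end{equation}
Second, the logarithmic Sobolev inequality~\citep{Gross} states that $\E[f^2\log(f^2/\E f^2)]\le2\E\|\nabla f\|^2$ under the standard Gaussian law.

\subsection{Uniqueness of the equilibrium and proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

\textbf{Uniqueness.} By Tucker's theorem~\citep{Tucker}, every game has an equilibrium $x$ with $x-Bx>0$. Let $S=\supp x$. Any equilibrium $x'$ satisfies $0\ge x'^\top Bx=-x^\top Bx'\ge0$. Thus, $x'$ is supported in $S$ and lies in the kernel of $B_{SS}$. For almost every $B$, all principal minors of even order are nonzero. Then this kernel has dimension at most one, and $x'=x$.

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
(a) The first inequality holds because $\|v\|,\|v'\|\le1$. By skew-symmetry,
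\[
0\le\ip s{v'}+\ip{s'}v=(\chi+\chi')\ip v{v'}-\ip h{v'}-\ip{h'}v .
\]
Together with $\chi+\chi'=\ip hv+\ip{h'}{v'}$, this gives the second inequality. The consequences follow from Cauchy--Schwarz and from the choice $(h',v',\chi')=(0,u(B),0)$.

(b) Take $h=h'$ in Eq.~\eqref{eq:mono}. Either $\chi=\chi'=0$, or $v=v'$ and hence $\chi=\chi'$. The set of solutions has a closed graph and $\chi\le\|h\|$, so $\chi_B$ is continuous and a Borel selection of $v$ exists, jointly in $(B,h)$. Along a line parallel to the $i$th axis, Eq.~\eqref{eq:mono} shows that the possible values of $v_i$ are nondecreasing. They are therefore unique at all but countably many points of the line, and Fubini's theorem gives uniqueness almost everywhere.

(c) Let $h'=rh$. If $\chi>0$, the right-hand side of Eq.~\eqref{eq:mono} is $(1-r)(\chi-\chi'/r)\le(1-r)\chi$, which gives the claim. If $\chi=0$, then $(rv,0)$ is a solution for $rh$, and we use uniqueness almost everywhere.

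(d) For nonempty $S\subseteq\{1,\dots,K\}$, let $\mathcal U_S$ consist of the triples $(v,s,\chi)$ in which $v\ge0$ is a unit vector with support $S$, the vector $s\ge0$ has support $S^c$, and $\chi>0$. We equip $\mathcal U_S$ with surface measure in $v$ and Lebesgue measure in $(s,\chi)$. Define
\[
\Phi_B(v,s,\chi)=\chi v-s-Bv .
\]
By (b), this map is injective on $\bigcup_S\mathcal U_S$. Its image is $\{\chi_B>0\}$, except for smooth images of lower-dimensional sets on which $v_i=s_i=0$ for some $i$.

Let $T=\{x\in\R^S:\ip xv=0\}$, let $P_T$ be the orthogonal projection onto $T$, and let $B_T$ be the compression of $B$ to $T$. In the decomposition $\R^K=T\oplus\R v\oplus\R^{S^c}$, the differential $(\chi I-B)\,dv+v\,d\chi-ds$ is block triangular. Hence,
\begin{equation}\label{eq:jac}
|\det\nabla\Phi_B|=\det(\chi I-B_T)>0,\qquad \nabla v_B(h)=P_T(\chi I-B_T)^{-1}P_T,
\end{equation}
where the second formula follows from the inverse function theorem. The symmetric part of $\chi I-B_T$ is positive definite, so $Q_B\ge0$.
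\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

\begin{proof}
\textbf{Determinants.} Let $B$ be a skew-symmetric $n\times n$ matrix. With $\Pf=0$ on sets of odd size and $\Pf=1$ on the empty set,
\[
\det(\kappa I-B)=\sum_{U\subseteq\{1,\dots,n\}}\kappa^{n-|U|}\Pf(B_{UU})^2 .
\]
Expand $\Pf((B+\tau W)_{UU})$ in the entries of $W$. The monomials correspond to partial matchings of $U$ and are orthonormal. A set of size $m$ has $\E\xi^m$ perfect matchings, so
\[
\E\Pf((B+\tau W)_{UU})^2=\sum_{V\subseteq U}\Pf(B_{VV})^2\,\E(\tau\xi)^{|U\setminus V|}.
\]
The binomial theorem gives $\E\det(\kappa I-B-\tau W)=\E\det((\kappa+\tau\xi)I-B)$. The polynomial $t\mapsto\det(tI-B)$ has nonnegative coefficients. Hence, for $\kappa\ge0$, replacing $\xi$ by $|\xi|$ can only increase the last expectation, and
\begin{equation}\label{eq:det}
\E\det(\kappa I-B-\tau W)\le2\,\E[\det((\kappa+\tau\xi)I-B);\ \xi>0].
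\end{equation}
For an operator $X$ on $T$, put $J_0(X,z)=\det X$ and $J_1(X,z)=(P_Tz)^\top\adj(X)P_Tz$. If $P_Tz\neq0$, then $J_1(X,z)$ is $\|P_Tz\|^2$ times the determinant of the compression of $X$ to $T\cap z^\perp$. Compressions of $W$ are standard Gaussian games. Thus, Eq.~\eqref{eq:det} holds with $J_j(\cdot,z)$ in place of $\det$, for each fixed $z$.

\textbf{Change of variables.} Let $\varphi$ be the density of $z$. For fixed $W$, we substitute $z=\Phi_A(v,s,\kappa)$. By Eq.~\eqref{eq:jac} and Tonelli's theorem, the left-hand side of the lemma equals
\begin{equation}\label{eq:left}
\sum_S\int_{\mathcal U_S}\E\big[\varphi(z)\psi(z,v)\,J_j(\kappa I-M_T-\tau W_T,z)\big]\,dv\,ds\,d\kappa,
\end{equation}
where $z=\kappa v-s-Mv-\tau Wv$. For a fixed unit vector $v$, the vector $Wv$ is standard Gaussian on $v^\perp$ and independent of $W_T$. This is evident for $v=e_1$ and follows in general by orthogonal invariance.

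On the right-hand side, we substitute $z=\Phi_M(v,s,\chi)-\tau g$ for fixed $g$. Then, for fixed $v$, we write $g=\xi v+g_\perp$ and $\kappa=\chi-\tau\xi$, so that $\kappa=\ip zv$. The event in the lemma becomes $\{\kappa>0,\ \xi>0\}$, and the expectation on the right-hand side equals
\begin{equation}\label{eq:right}
\sum_S\int_{\mathcal U_S}\E\big[\varphi(z)\psi(z,v)\,J_j((\kappa+\tau\xi)I-M_T,z);\ \xi>0\big]\,dv\,ds\,d\kappa,
\end{equation}
where $z=\kappa v-s-Mv-\tau g_\perp$. The vector $z$ has the same law in Eqs.~\eqref{eq:left} and~\eqref{eq:right}, and it is independent of $W_T$ and of $\xi$, respectively. We condition on $z$ and apply Eq.~\eqref{eq:det}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

\begin{proof}
We write $v=v_M$ and $\chi=\chi_M$.

\textbf{Choice of the scale.} For $L>0$, let
\[
N(L)=\sup_{\|\nu\|\le\delta L}\ \sup_{\lambda>0}\ \lambda\,\Pb(\chi(G+\nu)\ge\lambda)^{1/4}.
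\]
Since $\chi(h)\le\|h\|$, we have $N(L)\le L/2+(\E\|G\|^4)^{1/4}$. Hence, there is a smallest $\Lambda\in\{16,32,64,\dots\}$ with $N(\Lambda)\le\Lambda$. Integrating the tail bound $\min\{1,(\Lambda/\lambda)^4\}$ gives
\begin{equation}\label{eq:chi2}
\E\,\chi(G+\nu)^2\le2\Lambda^2\qquad\text{whenever }\|\nu\|\le\delta\Lambda .
\end{equation}
This proves the first claim for any $p\in\mathcal C$. If $\Lambda=16$, we take $p=0$, $b=1$, and $D=16$, and the proof is complete.

Otherwise, $\Lambda\ge32$ and $N(\Lambda/2)>\Lambda/2$. Thus, there are $\nu_*$ with $\|\nu_*\|\le\delta\Lambda$ and $\lambda>0$ such that the closed set $\mathcal G=\{h:\chi(h)\ge\lambda\}$ and the probability $\eta=\Pb(G+\nu_*\in\mathcal G)$ satisfy $\lambda\eta^{1/4}>\Lambda/2$. In particular, $\Lambda<2\lambda$. The distance $R$ from $G+\nu_*$ to $\mathcal G$ is $1$-Lipschitz in $G$ and vanishes with probability $\eta$. By Eq.~\eqref{eq:conc}, $\eta^{1/4}\E R\le2$, and therefore
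\begin{equation}\label{eq:dist}
\|R\|_{L^4}\le2+2\eta^{-1/4}\le8\lambda/\Lambda .
\end{equation}

\textbf{A Lipschitz surrogate.} Let $f(h)\in\mathcal C$ solve $\ip{Mf+h-\lambda f}{x-f}\le0$ for all $x\in\mathcal C$. Adding two such inequalities gives
\begin{equation}\label{eq:firm}
\lambda\|f(h)-f(h')\|^2\le\ip{h-h'}{f(h)-f(h')},
\end{equation}
so $f$ is unique and $1/\lambda$-Lipschitz. Its optimality conditions are
\[
s=(\lambda+\chi')f-Mf-h\ge0,\qquad\ip sf=0,\qquad\chi'\ge0,\qquad\chi'(1-\|f\|)=0 .
\]
Comparing with Eq.~\eqref{eq:kkt}, we see that $f=v$ on $\mathcal G$, and that $\chi'>0$ implies $\lambda+\chi'=\chi(h)$. Hence, $\ip h{f(h)}=(\lambda+\chi')\|f(h)\|^2\le\lambda+\chi(h)$.

Put $F=f(G+\nu_*)$. Since $\|f\|=1$ on $\mathcal G$, we have $\E\|F\|\ge1-\E R/\lambda\ge3/4$, and so $a:=\E\|F\|^2\ge1/2$. Equation~\eqref{eq:firm} gives $\lambda\|\partial_if\|^2\le\partial_if_i$ almost everywhere. Gaussian integration by parts and Eq.~\eqref{eq:chi2} then yield
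\begin{equation}\label{eq:energy}
\lambda\,\E\|\nabla F\|^2\le\E\ip GF\le\lambda+\sqrt2\,\Lambda+\delta\Lambda\le5\lambda .
\end{equation}

\textbf{Nonnegativity.} Let $a_i=\E F_i^2$ and $b_i=\E F_i$, and discard the coordinates with $a_i=0$. Since $F_i\ge0$, Jensen's inequality under the probability density $F_i^2/a_i$ gives $\E[F_i^2\log(1/F_i)]\le a_i\log(b_i/a_i)$. Therefore,
\[
a_i\log(a_i/b_i^2)\le\E[F_i^2\log(F_i^2/a_i)]\le2\,\E\|\nabla F_i\|^2 .
\]
Let $b=\|\E F\|\le1$. We sum over $i$ and use the log-sum inequality and Eq.~\eqref{eq:energy} to obtain $a\log(a/b^2)\le10$. Thus, $b^2\ge ae^{-10/a}\ge c_0^2$.

\textbf{The anchor.} Set $p=\E F/b\in\mathcal C$ and $D=\Lambda\big(|\ip pF-b|+3R/\lambda\big)$. Equations~\eqref{eq:conc} and~\eqref{eq:dist} give $\|D\|_{L^4}\le2\Lambda/\lambda+24\le28$. Let $h_*$ be a point of $\mathcal G$ nearest to $G+\nu_*$. Since $\chi(h_*)\ge\lambda$, Lemma~\ref{lem:tilt}(a) gives, for $\|\nu\|\le\delta\Lambda$,
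\[
\|v(G+\nu)-F\|\le\|v(G+\nu)-v(h_*)\|+\|f(h_*)-F\|
\le\frac{2(R+2\delta\Lambda)}\lambda+\frac R\lambda\le\frac{3R}\lambda+8\delta .
\]
This proves the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

\begin{proof}
Let $r=\sqrt{1-\varepsilon^2}$, $u=u(B)$, and $\ell(x)=\log\max\{x,1/2\}$. We will use
\begin{equation}\label{eq:ell}
\ell(x')-\ell(x)\le(x'-x)_+/\max\{x,1/2\}.
\end{equation}

\textbf{Reduction to a scalar increment.} Put $m_0=\ip yu/\delta$ and, for $t\in(0,1]$,
\[
m_t=\ip y{v_B(ty)}/\delta=\chi_B(ty)/(t\delta).
\]
By Eq.~\eqref{eq:mono}, $m_t$ is nondecreasing on $[0,1]$. On the event $\{\chi_B(y)\ge\delta\}=\{m_1\ge1\}$, Lemma~\ref{lem:tilt}(a) and nonnegativity give
\[
\tfrac12\|v_B(y)-u\|^2=1-\ip{v_B(y)}u\le\min\{1,\,1-m_0/m_1\}\le2\,[\ell(m_1)-\ell(m_0)] .
\]
The last step uses $1-x\le\log(1/x)$ if $m_0\ge1/2$, and it uses $2\log2>1$ otherwise. It therefore suffices to show $\E[\ell(m_1)-\ell(m_0)]\le C\delta$.

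\textbf{Removing the matrix noise.} The function $t\mapsto\ell(m_t)$ is locally Lipschitz on $(0,1]$. Indeed, $v_B$ is locally Lipschitz where $\chi_B>0$, and $\ell(m_t)$ is locally constant where $\chi_B(ty)=0$. As $t\downarrow0$, every limit point $v$ of $v_B(ty)$ lies in $\mathcal C$ and satisfies $Bv\le0$. By uniqueness of the equilibrium, $v=cu$ with $c\in[0,1]$. Hence, $m_0\le m_{0+}\le\max\{m_0,0\}$, and $\ell(m_t)$ is continuous at zero. With $\ell'(x)=\1\{x>1/2\}/x$, we obtain
\[
\E[\ell(m_1)-\ell(m_0)]=\int_0^1\E\Big[\frac{\ell'(m_t)}{t^2\delta}\,Q_B(ty;ty);\ \chi_B(ty)>0\Big]dt .
\]
For each $t$, we apply Lemma~\ref{lem:compare} with $\tau=r$, $z=ty$, $j=1$, and $\psi(z,v)=\ell'(\ip zv/(t\delta))$. Define $\widetilde m_t=\ip y{v_M(ty+rg)}/\delta$, which is also nondecreasing in $t$. The integral of the derivative of a nondecreasing function is at most its increment, so
\begin{equation}\label{eq:transfer}
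\E[\ell(m_1)-\ell(m_0)]\le2\,\big(\E\,\ell(\widetilde m_1)-\E\,\ell(\widetilde m_0)\big).
\end{equation}
The right-hand side depends only on two marginal laws, which we may now couple differently.

\textbf{The two marginal laws.} Write $v=v_M$ and $\chi=\chi_M$, and define
\[
X(h)=\Lambda\ip p{v(rh)}+(\varepsilon/\delta)\|v(rh)\|\,\xi .
\]
Since $y$ is independent of $g$, the variable $\widetilde m_0$ has the law of $X(G)$. Next, $h=y+rg$ has the law of $G+\mu$. Given $h$, the vector $y$ is Gaussian with mean $r^2\mu+\varepsilon^2h$ and covariance $\varepsilon^2r^2I$. Hence, $\widetilde m_1$ has the law of
\[
X_1=r^2\Lambda\ip p{v(G+\mu)}+(\varepsilon^2/\delta)\,\chi(G+\mu)+(\varepsilon r/\delta)\|v(G+\mu)\|\,\xi .
\]
We have $1-r\le\varepsilon^2\le2\delta^2$. Thus, Lemma~\ref{lem:tilt}(c) gives $\|v(rh)-v(h)\|\le2\delta$ for almost every $h$, and
\begin{equation}\label{eq:X1}
X_1\le X(G+\mu)+\delta\big(2\Lambda+2\chi(G+\mu)+5|\xi|\big).
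\end{equation}
Let $D'=D+2|\xi|$, so that $\|D'\|_{L^4}\le C$. For $\nu\in\{0,\mu\}$, Eq.~\eqref{eq:anchor} gives
\begin{equation}\label{eq:Xconc}
|X(G+\nu)-b\Lambda|\le10\delta\Lambda+D' .
\end{equation}
Since $10\delta\le c_0/2$, each $x\in\{X(G),X(G+\mu),b\Lambda\}$ satisfies $c_0\Lambda/2\le x+D'\le(1+2D')\max\{x,1/2\}$. That is,
\begin{equation}\label{eq:denom}
1/\max\{x,1/2\}\le C(1+D')/\Lambda .
\end{equation}

\textbf{Cancellation of $\Lambda$.} Equations~\eqref{eq:ell}, \eqref{eq:X1}, and~\eqref{eq:denom}, followed by Cauchy--Schwarz and Eq.~\eqref{eq:anchor}, give
\[
\E\big[\ell(X_1)-\ell(X(G+\mu))\big]\le\frac{C\delta}\Lambda\,\E\big[(1+D')(\Lambda+\chi(G+\mu)+|\xi|)\big]\le C\delta .
\]
It remains to remove the shift $\mu$. Put $Y(h)=\ell(X(h))-\ell(b\Lambda)$. By Eqs.~\eqref{eq:ell}, \eqref{eq:Xconc}, and~\eqref{eq:denom}, we have $|Y(G+\nu)|\le C(1+D')(\delta+D'/\Lambda)$. Hence,
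\[
\|Y(G+\nu)\|_{L^2}\le C(\delta+1/\Lambda),\qquad\nu\in\{0,\mu\}.
\]
If $\delta\Lambda\ge1$, this already gives $\E Y(G+\mu)-\E Y(G)\le C\delta$. Otherwise, $\|\mu\|\le\delta\Lambda<1$, and the Gaussian likelihood ratio gives
\begin{align*}
\E Y(G+\mu)-\E Y(G)&=\E\big[Y(G)\big(e^{\ip\mu G-\|\mu\|^2/2}-1\big)\big]\\
&\le\|Y(G)\|_{L^2}\big(e^{\|\mu\|^2}-1\big)^{1/2}\le C(\delta+1/\Lambda)\,\delta\Lambda\le C\delta .
\end{align*}
In both cases, the right-hand side of Eq.~\eqref{eq:transfer} is at most $C\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Equilibria are invariant under positive scaling, so we rescale $(M,\tau,\sigma)$ to have $\tau^2+2\sigma^2=1$. It suffices to prove the bound $C\sigma$. Since the loss is at most two, we may assume $\sigma\le\delta_0$.

Let $\mu\ge0$ be given by Lemma~\ref{lem:anchor} with $\delta=\sigma$, and let $y\sim N(\mu,\sigma^2I)$ be independent of $(A,\widehat A)$. Write $u=u(A)$, $\widehat u=u(\widehat A)$, $w=v_{\widehat A}(y)$, and $\widehat\chi=\chi_{\widehat A}(y)$. The event $\{\ip{y-\mu}{\widehat u}\ge\sigma\}$ has probability $\Pb(\xi\ge1)$ conditionally on $(A,\widehat A)$. On this event, $\widehat\chi\ge\ip y{\widehat u}\ge\sigma$ by Lemma~\ref{lem:tilt}(a) and $\ip\mu{\widehat u}\ge0$. Therefore,
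\[
\Pb(\xi\ge1)\,\E\|\widehat u-u\|^2\le2\,\E[\|w-\widehat u\|^2;\ \widehat\chi\ge\sigma]+2\,\E[\|w-u\|^2;\ \widehat\chi\ge\sigma].
\]
The matrix $\widehat A$ has the law of $M+\sqrt{1-\sigma^2}\,W$. Thus, the first term is at most $C\sigma$ by Lemma~\ref{lem:bias} with $\varepsilon=\sigma$.

For the second term, we condition on $A$. We apply Lemma~\ref{lem:compare} with $(A,\sigma)$ in place of $(M,\tau)$, with $z=y$, $j=0$, and $\psi(z,v)=\|v-u\|^2\1\{\ip zv\ge\sigma\}$. This gives
\[
\E[\|w-u\|^2;\ \widehat\chi\ge\sigma]\le2\,\E\big[\|v_A(y+\sigma g)-u\|^2;\ \chi_A(y+\sigma g)\ge\sigma\big].
\]
Here, $A=M+\sqrt{1-2\sigma^2}\,W$ and $y+\sigma g\sim N(\mu,2\sigma^2I)$. Lemma~\ref{lem:bias} with $\varepsilon=\sqrt2\,\sigma$ bounds the right-hand side by $C\sigma$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:borda} and~\ref{prop:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:borda}]
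The row sums of $W$ have covariance $KI-\1\1^\top$. Up to scaling and a common shift, they are thus independent standard Gaussians. Hence, the two Borda winners have the joint law of $(\arg\max_iX_i,\arg\max_iY_i)$, where the $(X_i,Y_i)$ are i.i.d.\ standard Gaussian pairs with correlation $\rho=\tau/\sqrt{\tau^2+\sigma^2}<1$. If the winners agree, then $\max_i(X_i+Y_i)=\max_iX_i+\max_iY_i$. After division by $\sqrt{2\log K}$, the two sides converge in probability to $\sqrt{2+2\rho}$ and $2$, which differ.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
First, let $K=2$ and $M=0$, so that $u(A)$ is $e_1$ or $e_2$ according to the sign of $A_{12}$. Let $A'$ be a conditionally independent copy of $A$ given $\widehat A$. Then $A_{12}$ and $A'_{12}$ are jointly Gaussian with correlation $\rho'=\tau^2/(\tau^2+\sigma^2)$. The smallest mean squared error is
\[
\tfrac12\E\|u(A)-u(A')\|^2=\Pb(A_{12}A'_{12}<0)=\frac{\arccos\rho'}\pi\ge\frac{\sqrt{2(1-\rho')}}\pi\ge\frac{\min\{1,\sigma/\tau\}}\pi .
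\]
For $K>2$, set $M_{jk}=L$ for $j\le2<k$, and set the other entries above the diagonal to zero. As $L\to\infty$, the vector $u(A)$ converges in $L^2$ to the equilibrium of the game between agents $1$ and $2$. The other entries carry no information about $A_{12}$, so the smallest mean squared error converges to the value above.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:poly} and Theorem~\ref{thm:context}}\label{app:context}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $a_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $W\mapsto u(M+\tau W)$. Put $\rho=1-1/(2d)\ge1/2$. Let $A'$ and $A''$ be obtained from $M+\tau\sqrt\rho\,W$ by adding independent Gaussian games of scale $\tau\sqrt{1-\rho}$. Mehler's formula and two applications of Theorem~\ref{thm:main} give
\[
2\sum_ka_k(1-\rho^k)=\E\|u(A')-u(A'')\|^2\le C\sqrt{(1-\rho)/\rho}\le C/\sqrt d .
\]
Moreover, $1-\rho^k\ge1-e^{-k/(2d)}\ge\min\{k/d,1\}/3$. Hence, $\sum_{k>d}a_k\le C/\sqrt d$ and $\sum_{k\le d}ka_k\le C\sqrt d$. For the degree-$d$ Hermite truncation $P$, these two sums are the two quantities in the corollary.
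\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:context}]
Write $A_{jk}(x)=M_{jk}(x)+\ip{\phi_{jk}(x)}{\omega_{jk}}$ with deterministic vectors $\phi_{jk}(x)$. Under the prior, $\omega=(\omega_{jk})$ is a standard Gaussian vector restricted to a convex set. A vote has likelihood $(1\pm a)/2$ when its mean is $a$. The second derivative of $-\log(1\pm a)$ is at least $1/4$ on $(-1,1)$. Thus, the Hessian of the negative log-posterior dominates the block-diagonal matrix $H$ with blocks
\[
H_{jk}=I+\tfrac14\sum_{i:(j_i,k_i)=(j,k)}\phi_{jk}(x_i)\phi_{jk}(x_i)^\top .
\]
For such a density on a convex set, the Brascamp--Lieb inequality~\citep{BL} states that $\Var f\le\E[\nabla f^\top H^{-1}\nabla f]$. By the Woodbury identity, $\phi_{jk}(x)^\top H_{jk}^{-1}\phi_{jk}(x)\le\sigma(x)^2$. Let $P$ be the polynomial of Corollary~\ref{cor:poly} for $M(x)$, and let $\Var$ sum over coordinates. Then
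\[
\Var\big(P(A(x))\mid Y\big)\le\sigma(x)^2\,\E\big[\|\nabla P(A(x))\|^2\mid Y\big].
\]
The prior has density at most $1/\beta$ with respect to the unconditioned Gaussian law. Therefore,
\begin{align*}
\E\|u(\widetilde A(x))-u(A(x))\|^2&=2\,\E\Var\big(u(A(x))\mid Y\big)\\
&\le4\,\E\|u(A(x))-P(A(x))\|^2+4\,\E\Var\big(P(A(x))\mid Y\big)\\
&\le\frac C\beta\Big(\frac1{\sqrt d}+\frac{\sigma(x)^2}{\tau^2}\sqrt d\Big).
\end{align*}
Since $0<\sigma(x)\le\tau$, the choice $d=\lceil\tau^2/\sigma(x)^2\rceil$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

We use two published results.

\textbf{Support distribution~\citep{Brandl}.} The winner set of a standard Gaussian game is uniformly distributed over the subsets of odd size. In particular, $|S(W)|/K\to1/2$ in probability.

\textbf{State evolution~\citep[Theorem~1, skew-symmetric case]{GHN}.} Let $z^0,g_1,g_2$ be independent standard Gaussian vectors, independent of $W$. Let $f_k:\R^3\to\R$ be Lipschitz and nonconstant in the first argument, with $\partial_1f_k$ continuous almost everywhere. Define, coordinatewise,
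\begin{equation}\label{eq:amp}
x^k=f_k(z^k,g_1,g_2),\qquad z^{k+1}=K^{-1/2}Wx^k+b_kx^{k-1},
\end{equation}
where $x^{-1}=0$ and $b_k$ is the coordinate average of $\partial_1f_k(z^k,g_1,g_2)$. For fixed $N$, the empirical law of the coordinates of $(g_1,g_2,z^1,\dots,z^N)$ converges almost surely in quadratic Wasserstein distance to the law of $(G_1,G_2,\zeta_1,\dots,\zeta_N)$. Here, $\zeta_0,G_1,G_2$ are independent standard Gaussian scalars. The vector $(\zeta_k)_{k\ge1}$ is centered Gaussian and independent of them, with $\E\zeta_{i+1}\zeta_{j+1}=\E X_iX_j$ for $X_k=f_k(\zeta_k,G_1,G_2)$.

\begin{lemma}\label{lem:overlap}
Let $S,S'$ be the winner sets of two standard Gaussian games whose entries form i.i.d.\ Gaussian pairs with correlation $\rho\in(0,1)$. Then $|S\triangle S'|/K\to\theta(\rho)/\pi$ in probability.
\end{lemma}

\begin{proof}
Put $\alpha^2=1/\rho-1$ and $\theta=\theta(\rho)$. Up to scaling, the two games are $W+\alpha Z_1$ and $W+\alpha Z_2$. Let $u_1,u_2$ be their normalized equilibria.

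\textbf{Reduction to one matrix.} Fix $W$, and let $B=W+\alpha Z$. On the event $\{\ip G{u(B)}>0\}$, Lemma~\ref{lem:tilt}(a) gives $\chi_B(tG)>0$ for all $t>0$. On this event, $v_B(tG)$ is therefore a unit vector, and it converges to $u(B)$ as $t\downarrow0$ by uniqueness of the equilibrium. For bounded continuous $\psi\ge0$, Fatou's lemma and Lemma~\ref{lem:compare} give
\[
\tfrac12\E\psi(u(B))\le2\liminf_{t\downarrow0}\E\psi(v_W(tG+\alpha g))=2\,\E\psi(v_W(\alpha g)).
\]
The equality holds because $tG+\alpha g$ converges to $\alpha g$ in total variation. By conditional independence given $W$, the law of $(u_1,u_2)$ is thus at most $16$ times the law of $(v_1,v_2)$, where $v_i=v_W(\alpha g_i)$. Limits in probability therefore transfer from $(v_1,v_2)$ to $(u_1,u_2)$.

\textbf{Two consecutive runs.} Put $\gamma=\sqrt{(1+\alpha^2)/2}$ and $\kappa=\gamma-1/(2\gamma)>0$. Fix $n\ge3$, and let $\iota(k)=1$ for $k\le n$ and $\iota(k)=2$ for $k>n$. We run Eq.~\eqref{eq:amp} with $x^k=(z^k+\alpha g_{\iota(k)})_+/\gamma$. By induction, each $\zeta_k$ has unit variance, and $X_k=\sqrt2\,(H_k)_+$ for the standard Gaussian $H_k=\sqrt\rho\,(\zeta_k+\alpha G_{\iota(k)})$.

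Let $c_{i,j}=\E H_iH_j$. Then $\E X_iX_j=\Psi(c_{i,j})$, where $\Psi(\cos t)=(\sin t+(\pi-t)\cos t)/\pi$ is the arc-cosine kernel~\citep{ChoSaul}. It satisfies $0\le\Psi'\le1$, and
\[
c_{i+1,j+1}=\rho\,\Psi(c_{i,j})+(1-\rho)\1\{\iota(i+1)=\iota(j+1)\}.
\]
For either value of the indicator, this recursion is a $\rho$-contraction of $[-1,1]$. Its fixed point is $1$ when the indicator is one. By Eq.~\eqref{eq:theta}, it is $\cos\theta$ when the indicator is zero. Hence, as $n\to\infty$, we have $c_{n,2n}\to\cos\theta$, and $c_{k,k-1},c_{k-1,k-2}\to1$ for $k\in\{n,2n\}$.

\textbf{The iterates approximate the tilted equilibria.} Let $k\in\{n,2n\}$. In this paragraph, limits are in probability, first as $K\to\infty$ and then as $n\to\infty$. We have $b_{k-1}\to1/(2\gamma)$, the operator norm of $K^{-1/2}W$ is bounded in probability, and both $x^k-x^{k-1}$ and $x^k-x^{k-2}$ have norm $o(\sqrt K)$. Thus,
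\[
z^k=K^{-1/2}Wx^k+x^k/(2\gamma)+e,\qquad\|e\|/\sqrt K\to0 .
\]
The vector $s=\gamma x^k-z^k-\alpha g_{\iota(k)}$ is nonnegative and orthogonal to $x^k$, and it equals $\kappa x^k-K^{-1/2}Wx^k-(\alpha g_{\iota(k)}+e)$. We multiply it by $q=\sqrt K/\|x^k\|$, which tends to one. This shows that $(x^k/\|x^k\|,\kappa\sqrt K)$ solves Eq.~\eqref{eq:kkt} for the game $W$ and the tilt $q(\alpha g_{\iota(k)}+e)$. By Lemma~\ref{lem:tilt}(a),
\[
\Big\|\frac{x^k}{\|x^k\|}-v_{\iota(k)}\Big\|\le\frac{2\,\|(q-1)\alpha g_{\iota(k)}+qe\|}{\kappa\sqrt K}\to0 .
\]
Consequently, the empirical law of the coordinates of $\sqrt K(v_1,v_2)$ converges weakly, in probability, to the law of $\sqrt2\,(H_+,H'_+)$. Here, $H$ and $H'$ are standard Gaussians with correlation $\cos\theta$. By the first step, the same holds for $\sqrt K(u_1,u_2)$.

\textbf{Supports.} The portmanteau theorem, applied to the open sets on which both coordinates or at least one coordinate is positive, gives
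\[
\frac{|S\cap S'|}K\ge\frac{\pi-\theta}{2\pi}-o_p(1),\qquad\frac{|S\cup S'|}K\ge\frac{\pi+\theta}{2\pi}-o_p(1).
\]
The left-hand sides sum to $(|S|+|S'|)/K$, which tends to one. Hence, both bounds are asymptotic equalities, and subtracting them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
We have $1-F_1(S,S')=|S\triangle S'|/(|S|+|S'|)$. The entries of $A$ and $\widehat A$ have correlation $\rho$, so (i) follows from Lemma~\ref{lem:overlap} and the support distribution.

For (ii), let $A'$ be a conditionally independent copy of $A$ given $\widehat A$. The entries of $A$ and $A'$ are jointly Gaussian with correlation $\rho^2$, and $(\widehat S,A')$ has the same law as $(\widehat S,A)$. The triangle inequality and Lemma~\ref{lem:overlap} give
\[
\E[1-F_1(\widehat S,S(A))]\ge\frac{\E|\widehat S\triangle S(A)|}{2K}\ge\frac{\E|S(A)\triangle S(A')|}{4K}\to\frac{\theta(\rho^2)}{4\pi}.
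\]
The expansions follow from $\tan\theta-\theta\sim\theta^3/3$, $1/\rho-1\sim\sigma^2/(2\tau^2)$, and $1/\rho^2-1=\sigma^2/\tau^2$.
\end{proof}

\end{document}
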